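# THE MINIMAX RATE FOR THE LAG-ONE ERROR AUTOCOVARIANCE IN NONPARAMETRIC REGRESSION WITH A MIXING DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Residuals from a nonparametric time series regression are routinely used to measure serial correlation of the errors. We determine how accurately any method can do this at lag one. The regression function and the density of the $d$-dimensional regressor have Hölder–Zygmund smoothness $s$. The regressors are stationary and mixing, with a square integrable lag-one joint density. The errors are independent of them and form a linear process with summable coefficients and four moments. For $s<d/4$, the minimax rate for the lag-one error autocovariance is
$$n^{-3s/(2s+d)}(\log n)^{-1/2},$$
and otherwise it is $n^{-1/2}$. For $s<d/4$ the autocovariance is therefore polynomially harder to estimate than the error variance, although with independent regressors it is root-$n$ estimable for every $s$. The lower bound already holds for testing Gaussian white noise against a moving average, under Markov designs with uniform marginal and transition density uniformly close to one. We also find the rate when the lag-one dependence of the design vanishes as a power of $n$.

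*AMS subject classification:* 62G08, 62C20, 62M10.
*Keywords:* Correlated errors, Markov design, minimax lower bound, residual autocorrelation.

## 1 Introduction

Suppose that $(X_1,Y_1),\dots,(X_n,Y_n)$ is a stretch of a strictly stationary process in $\mathbb R^d\times\mathbb R$, generated by
$$Y_t=m(X_t)+u_t,\qquad u_t=\sum_{i\ge0}\lambda_i\epsilon_{t-i}.\tag{1}$$
Here $m$ is unknown and the $\epsilon_t$ are centred i.i.d. variables independent of $\{X_t\}$. Write $\gamma(k)=E(u_0u_k)$.

De Gooijer, Gannoun and Larramendy (hereafter DGL) study (1) for $d=1$ and twice differentiable $m$. Their confidence bands use a residual-based estimator of $\gamma(0)$. In their data examples they also test the residual autocorrelations for significance and use the lag-one value to filter the responses. We ask how accurate any such inference about $\gamma(1)$ can be. The difficulty lies in the identity
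$$\operatorname{Cov}(Y_0,Y_1)=\gamma(1)+\operatorname{Cov}\{m(X_0),m(X_1)\}.$$
The last term vanishes for independent regressors. For dependent regressors, fine details of $m$ can imitate serial correlation of the errors.

Our upper bound uses the following estimator. Let $Q=[0,1)^d$. A *cell of level $j$* is a dyadic subcube of $Q$ of side $2^{-j}$, and $[x]_j$ is the one containing $x$. Let $P_j(x,z)$ be the kernel of the orthogonal projection of $L^2(Q)$ onto the functions that are polynomials of degree at most $\lfloor s\rfloor$ on each such cell. Set it to zero outside $Q^2$. With $p=\lfloor n/5\rfloor$, put
$$I_1=\{1,\dots,p\},\quad I_2=\{2p+1,\dots,3p\},\quad I_3=\{4p+1,\dots,5p\}.$$
For integers $J_0\le J_1$, let $J=J_0+J_1$, $L=J_1-J_0+1$, and
$$\Psi(z;x,y;z')=\frac1L\sum_{j=J_0}^{J_1}P_j(x,z)P_{J-j}(y,z'),\qquad \omega_{vtw}=p^{-3}\Psi(X_v;X_t,X_{t+1};X_w).$$
Summing over $(v,t,w)\in I_1\times I_2\times I_3$, define
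$$\gamma_n=\frac{S_n}{S_n^0},\qquad S_n=\sum\omega_{vtw}(Y_t-Y_v)(Y_{t+1}-Y_w),\qquad S_n^0=\sum\omega_{vtw},\tag{2}$$
with $\gamma_n=0$ if $S_n^0=0$. Thus $S_n$ multiplies two density-weighted Nadaraya–Watson residuals and averages over pairs of bandwidths with a fixed product.

Estimation of the error structure has a long history. Truong and Stone (1994) estimate autoregressive error parameters at the parametric rate under regularity conditions. Xiao, Linton, Carroll and Mammen (2003) use estimated error filters for prewhitening, and Hall and Van Keilegom (2003) treat fixed designs.

The closest minimax results concern $\gamma(0)$ with independent data. Wang, Brown, Cai and Levine (2008) treat an equispaced design. For random designs, the rate $n^{-1/2}\vee n^{-4s/(4s+d)}$ appears in Robins, Li, Tchetgen and van der Vaart (2008); see Shen, Gao, Witten and Han (2020) for lower bounds. Aronow and Lopatto (2026) find a different exponent for rough design densities and $1<s<d/4$, using priors that link the design density to $m$. Computing two residuals from separate subsamples is the double cross-fitting of Newey and Robins (2018), and variance terms of the kind met below occur in McGrath and Mukherjee (2022). We know of no published lower bound for $\gamma(1)$ under a stochastic design other than the parametric one.

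Here we show that (2) is rate optimal over the classes of Section 2, logarithmic factor included. The main work is the lower bound. If $X_v$ is close to $X_t$, a correlation between $Y_v$ and $Y_{t+1}$ would normally reveal that the serial correlation comes from $m$. We cancel this signal by superposing about $\log n$ pairs of scales with alternating signs.

The signs are those of Smolyak's (1963) combination formula. A complex Riesz product, as in Salem and Zygmund (1947), keeps the transition density bounded. Matching Gaussian moments follows Wang et al. (2008), and graphs of nearby design points are used by Shen et al. (2020) and Aronow and Lopatto (2026).

Section 2 states the assumptions and results, and Section 3 contains the proofs. Section 4 treats twice differentiable regression functions and autoregressive errors.

## 2 Assumptions and statement of main results

For $h:\mathbb R^d\to\mathbb R$, let $\Delta_zh(x)=h(x+z)-h(x)$ and
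$$\|h\|_{(s)}=\sup|h|+\sup_{x,\;z\ne0}|z|^{-s}\big|\Delta_z^{\lfloor s\rfloor+1}h(x)\big|.$$
This is equivalent to the Hölder norm for noninteger $s$, and is the Zygmund norm for integer $s$. Fix $s>0$, $B\ge3$, $\kappa_0>0$ and $\tau\ge0$, and put $\kappa=\kappa_0n^{-\tau}$. The principal case is $\tau=0$, where the model does not depend on $n$.

*Assumptions on the stochastic process:*

**(H.1)** $\{X_t\}$ is strictly stationary and independent of $\{\epsilon_t\}$. Its maximal correlation coefficients $\rho(k)$ and absolute regularity coefficients $\beta(k)$ are at most $Bk^{-2}$.

**(H.2)** $X_0$ has a density $f$, with $f\ge1/B$ on $Q$. On $Q$, both $f$ and $m$ agree with functions whose norm $\|\cdot\|_{(s)}$ is at most $B$.

**(H.3)** $(X_0,X_1)$ has a density $g$ with $\int_{Q^2}g\ge1/B$ and $\|g-f\otimes f\|_{L^2(Q^2)}\le\kappa$.

**(H.4)** $\lambda_0=1$, $\sum|\lambda_i|\le B$, and the $\epsilon_t$ are i.i.d. with $E\epsilon_t=0$ and $E\epsilon_t^4\le B$.

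*Assumption on the bandwidths:*

**(M.1)** If $4s+2\tau d\ge d$, take $J_0=J_1=\lceil d^{-1}\log_2n\rceil$. Otherwise put $\nu=(3-2\tau)d/(2s+d)\in(2,3)$ and take
$$J_0=\lceil d^{-1}\log_2(n\log n)\rceil,\qquad J=\lceil\nu d^{-1}\log_2n\rceil,\qquad J_1=J-J_0.$$

Let $\mathcal P_n$ be the class of models satisfying (H.1)–(H.4). The *risk* of an estimator is the expectation of its absolute error truncated at one. Define
$$r_n=\begin{cases}n^{-(3s+\tau d)/(2s+d)}(\log n)^{-1/2},&4s+2\tau d<d,\\ n^{-1/2},&4s+2\tau d\ge d.\end{cases}$$
Throughout, $n$ is sufficiently large, and positive constants $c,C$ depend only on $d,s,B,\kappa_0,\tau$.

**Theorem 1.** *We have*
$$cr_n\le\inf_{\hat\gamma}\sup_{\mathcal P_n}E\min\{1,|\hat\gamma-\gamma(1)|\}\le Cr_n.$$
*The upper bound is attained by (2) under (M.1).*

The lower bound needs only a small submodel. Let $\mathcal M_n(\delta)$ consist of the models in which:

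- $\|m\|_{(s)}\le B$;
- $\{X_t\}$ is a stationary Markov chain, uniform on $Q$, whose transition density satisfies $\sup|q-1|\le\kappa$;
- $\{u_t\}$ is independent of $\{X_t\}$ and centred Gaussian, with $\gamma(0)=1$, $\gamma(1)=\delta$ and $\gamma(k)=0$ for $k\ge2$.

**Theorem 2.** *Let $4s+2\tau d<d$ and $\kappa_0\le1/2$. There is $c_0>0$ such that, uniformly over $0<\delta\le c_0r_n$ and all tests $\psi$,*
$$\sup_{\mathcal M_n(0)}E\psi+\sup_{\mathcal M_n(\delta)}E(1-\psi)\ge1-C\delta/r_n-o(1).$$

In this regime $\sqrt n\,r_n\to\infty$. Hence no test of serial correlation can both hold its level and detect autocorrelations of order $n^{-1/2}$ uniformly over the model.

**Corollary 1.** *Let $\tau=0$.*

*(a) Some estimator of $\gamma(0)$ has risk at most $C(n^{-1/2}+n^{-4s/(4s+d)})$ over $\mathcal P_n$. For $s<d/4$ this is smaller than $r_n$ by a power of $n$.*

*(b) Over the models in $\mathcal P_n$ with $\gamma(0)\ge1/B$, the minimax risk for $\gamma(1)/\gamma(0)$ is of order $r_n$.*

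## 3 Some intermediate results

Put $K=2^{dJ_0}\ge n$ and $N=2^{dJ}$. When $4s+2\tau d<d$,
$$K\asymp n\log n,\quad N\asymp n^\nu,\quad L\asymp\log n,\quad \frac{\kappa2^{-sJ}}{\sqrt L}\asymp\Big(\frac N{n^3L}\Big)^{1/2}\asymp r_n.\tag{3}$$
In the other case, $\kappa2^{-sJ}/\sqrt L$ and $\{N/(n^3L)\}^{1/2}$ are still at most $Cr_n$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_2$ for the operator norm, the Frobenius norm, and the $L^2$ norm on $Q$ or $Q^2$.

We use two standard facts about $\|\cdot\|_{(s)}$. First, $\|hh'\|_{(s)}\le C\|h\|_{(s)}\|h'\|_{(s)}$ (Triebel, 1983). Second, on a cube of side $\ell$, $h$ is uniformly within $C\|h\|_{(s)}\ell^s$ of a polynomial of degree at most $\lfloor s\rfloor$ (Brudnyi, 1970). By scaling, $|P_j|\le C\bar P_j$, where $\bar P_j(x,z)=2^{dj}\mathbf 1\{x,z\in Q,\ [x]_j=[z]_j\}$. Consequently
$$\sup_Q|h-P_jh|\le C\|h\|_{(s)}2^{-sj}.\tag{4}$$

For covariance matrices $\Sigma_1,\Sigma_2\ge I/2$, we also have
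$$\operatorname{TV}\{\mathcal N(0,\Sigma_1),\mathcal N(0,\Sigma_2)\}\le\|\Sigma_1-\Sigma_2\|_F.\tag{5}$$
Indeed, with $\Delta=\Sigma_1-\Sigma_2$, the two Kullback–Leibler divergences sum to $\frac12\operatorname{tr}(\Sigma_1^{-1}\Delta\Sigma_2^{-1}\Delta)\le2\|\Delta\|_F^2$, and Pinsker's inequality applies.

### Lemmas for the upper bound

Making the three blocks of regressors in (2) independent changes the risk by at most $2\beta(p)\le Cn^{-2}$. We assume this has been done, leaving $\{u_t\}$ unchanged. Define $\bar\Psi$ like $\Psi$, with $\bar P_j$ in place of $P_j$, and put
$$U(F)=p^{-3}\sum F(X_v;X_t,X_{t+1};X_w).$$
Let $\bar\omega_i$ be the sum of $|\omega_{vtw}|$ over the triples with $i\in\{v,t,t+1,w\}$.

**Lemma 1.** *If $|F|\le C\bar\Psi$, then $E|U(F)|\le C$ and $\operatorname{Var}U(F)\le Cr_n^2$. Moreover, $E|\omega_{vtw}|\le Cp^{-3}$ and $E\sum_i\bar\omega_i^2\le Cr_n^2$.*

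**Proof.** Let $V_1,V_2,V_3$ be independent and distributed as $X_0$, $(X_0,X_1)$ and $X_0$. For $\Lambda\subset\{1,2,3\}$ put $\sigma_\Lambda^2=E\{E(\bar\Psi\mid V_i,i\in\Lambda)^2\}$.

Since $\sum\rho(k)<\infty$, a block average of a centred function $h$ has second moment at most $Cn^{-1}Eh^2$. Apply this successively to each argument of each term in the Hoeffding decomposition of $F$. This gives
$$\operatorname{Var}U(F)\le C\sum_{\Lambda\ne\emptyset}n^{-|\Lambda|}\sigma_\Lambda^2.\tag{6}$$

Because $f\le B$ on $Q$, we have $\sigma_\Lambda\le C$ for $|\Lambda|\le1$, which proves the two first-moment bounds. For $\Lambda=\{1,3\}$, the conditional expectation is a mean of averages of $g$ over products of cells, so $\sigma_\Lambda\le C\|g\|_2\le C$. For $\Lambda=\{1,2\}$ or $\{2,3\}$,
$$\sigma_\Lambda\le\frac CL\sum_{j=J_0}^{J_1}2^{dj/2}\le\frac CL\Big(\frac Nn\Big)^{1/2}.$$
Finally, $\int\bar P_j(x,z)\bar P_{j'}(x,z)\,dz=2^{d(j\wedge j')}$ for $x\in Q$, so
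$$\sigma^2_{\{1,2,3\}}\le CL^{-2}\sum_{j,j'}N2^{-d|j-j'|}\le CN/L.$$
Thus (6) is at most $C\{n^{-1}+N/(n^3L)\}\le Cr_n^2$.

For $i\in I_1$, $\bar\omega_i$ is at most $C/p$ times the average of $\bar\Psi(X_i;\cdot\,;\cdot)$ over the other two blocks. The same decomposition, conditionally on $X_i$, gives
$$E\sum_{i\in I_1}\bar\omega_i^2\le C\sum_{\Lambda\ni1}n^{-|\Lambda|}\sigma_\Lambda^2.$$
The other blocks are treated alike, with the contributions of $t=i$ and $t=i-1$ bounded separately. □

**Lemma 2.** *For $F_m=\Psi(z;x,y;z')\{m(x)-m(z)\}\{m(y)-m(z')\}$, we have $|EU(F_m)|\le Cr_n$.*

**Proof.** Put
$$b_j(x)=\int P_j(x,z)\{m(x)-m(z)\}f(z)\,dz,$$
so that $b_j=(I-P_j)(mf)-m(I-P_j)f$ on $Q$. Symmetry of $P_j$ gives $\int b_jf=0$. Hence
$$EU(F_m)=\frac1L\int_{Q^2}(g-f\otimes f)\sum_jb_j\otimes b_{J-j}.$$
The sum splits into four terms. Each is a bounded function times $\sum_j(I-P_j)h\otimes(I-P_{J-j})h'$, with $h,h'\in\{f,mf\}$. The projections are nested, so by (4)
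$$\langle(I-P_j)h,(I-P_{j'})h\rangle=\|(I-P_{j\vee j'})h\|_2^2\le C2^{-2s(j\vee j')}.$$
Each term therefore has squared norm at most $C2^{-2sJ}\sum_{j,j'}2^{-2s|j-j'|}\le CL2^{-2sJ}$. Cauchy–Schwarz and (H.3) give the bound $C\kappa2^{-sJ}/\sqrt L\le Cr_n$. □

### Lemmas for the lower bound

Assume now that $4s+2\tau d<d$ and $\kappa_0\le1/2$. Enumerate as $(j_r,k_r,e_r)$, $1\le r\le R=2L-1$, the triples
$$(j,\,J-j,\,+1),\quad J_0\le j\le J_1,\qquad\text{and}\qquad(j,\,J-1-j,\,-1),\quad J_0\le j<J_1.$$
All levels lie in $[J_0,J_1]$, and $j_r\vee k_r\ge\lfloor J/2\rfloor$. For every sequence $(z_j)$,
$$\sum_re_rz_{j_r}=\sum_re_rz_{k_r}=z_{J_1}.\tag{7}$$

Let $M=\lceil d/s\rceil$, and let $\mu$ be the Gauss–Hermite probability measure with $M+1$ atoms. Its moments up to order $2M+1$ are those of $\mathcal N(0,1)$. The normalized Hermite polynomials $H_0,\dots,H_M$ are therefore orthonormal in $L^2(\mu)$. For $\alpha\in\{0,\dots,M\}^R$, write $H_\alpha(\xi)=\prod_rH_{\alpha_r}(\xi_r)$.

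Put $\theta=c_1\kappa/\sqrt R$, where $c_1\le1$ is a small constant. By (3), we may assume $\theta^2\log n\le1/2$.

**Lemma 3.** *If $c_1$ is small enough, there is a real function $\Theta(\xi,\eta)=\sum_\alpha\Theta_\alpha H_\alpha(\xi)H_\alpha(\eta)$, with $\Theta_0=1$, such that for $\xi,\eta\in(\operatorname{supp}\mu)^R$:*

*(a) $|\Theta(\xi,\eta)-1|\le\kappa/4$;*

*(b) the probability measure $\Theta(\xi,\eta)\mu^R(d\eta)$ has the same moments of total degree at most $M$ as*
$$\big(e_r\theta\xi_r+\sqrt{1-\theta^2}\,Z_r\big)_{r\le R},\qquad Z_r\text{ i.i.d. }\mathcal N(0,1).\tag{8}$$

**Proof.** For complex $z$ let
$$F(z)=\prod_r\sum_{l=0}^M(e_rz)^lH_l(\xi_r)H_l(\eta_r).$$
If $z=\mathrm iy$ with $y\in[-1,1]$, the $r$th factor is $1+\mathrm iye_r\xi_r\eta_r+O(y^2)$, which has modulus at most $1+Cy^2$. Hence $|F(\mathrm iy)|\le C$ for $|y|\le R^{-1/2}$.

Let $\ell_0,\dots,\ell_M$ be the Lagrange polynomials for the nodes $z_l=\mathrm il/M$, and set
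$$\Theta=\operatorname{Re}\sum_{l=0}^M\ell_l(c_1\kappa)F(z_l/\sqrt R).$$
Since $F(0)=1$ and $|\ell_l(c_1\kappa)-\mathbf 1\{l=0\}|\le Cc_1\kappa$, part (a) holds for small $c_1$.

Interpolation reproduces powers up to $M$, so $\Theta_\alpha=\prod_r(e_r\theta)^{\alpha_r}$ whenever $|\alpha|\le M$. By orthonormality and Mehler's formula, $H_\alpha$ then has mean $\Theta_\alpha H_\alpha(\xi)$ under both laws in (b). These $H_\alpha$ span the polynomials of degree at most $M$. □

We now construct the prior. For each $r$, attach a variable $\xi_{r,c}$ to each cell $c$ of level $j_r$, and a variable $\eta_{r,c}$ to each cell of level $k_r$. Let $\zeta$ collect these variables, and let $\pi$ be the law under which they are i.i.d. with distribution $\mu$. Define
$$\xi(x)=(\xi_{r,[x]_{j_r}})_r,\qquad\eta(y)=(\eta_{r,[y]_{k_r}})_r,\qquad a(x,y)=\Theta(\xi(x),\eta(y))-1.$$
With $a_1(x)=\int a\,dy$, $a_2(y)=\int a\,dx$ and $a_0=\iint a$, put
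$$b(x,y)=a_1(x)+a_2(y)-a_0,\qquad q=1+a-b.$$
Then $q$ is doubly stochastic and $|q-1|\le\kappa$. For any such kernel, the $k$-step density minus one is the $k$th iterate of $q-1$. The stationary chain therefore satisfies
$$\rho(k)\vee\beta(k)\le2^{-k}.\tag{9}$$

Take a smooth $\phi:\mathbb R^d\to[0,1]$ that equals one on $[0,1]^d$ and vanishes outside $(-1,2)^d$. Let $\phi_c$ be its rescaling to the cell $c$. Define
$$m_\pm=A_n\sum_r\Big\{2^{-sj_r}\sum_c\xi_{r,c}\phi_c\pm2^{-s(J-j_r)}\sum_c\eta_{r,c}\phi_c\Big\},\qquad A_n^2\theta2^{-sJ}=\delta/2.\tag{10}$$
By (3), $A_n^2\asymp\delta/r_n$. At most $3^d$ bumps of one level overlap, and each level occurs at most four times. Hence $\sup|m_\pm|\le CA_n$ and
$$|\Delta_z^{\lfloor s\rfloor+1}m_\pm|\le CA_n\sum_j2^{-sj}\min\{1,(2^j|z|)^{\lfloor s\rfloor+1}\}\le CA_n|z|^s.$$
Thus $\|m_\pm\|_{(s)}\le B$ if $\delta\le c_0r_n$ and $c_0$ is small.

A design $x\in Q^n$ defines a bipartite multigraph $\mathcal G$ on two copies of the cells of level $J_0$. Its edge $t$, for $1\le t<n$, joins $[x_t]_{J_0}$ on the left to $[x_{t+1}]_{J_0}$ on the right. Define $\mathcal G_r$ in the same way, with levels $j_r$ and $k_r$. Let $\Omega$ be the set of designs for which:

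1. $\mathcal G$ is a forest, and in particular has no double edge;
2. every cell of level $J_0$ contains at most $\log n$ design points;
3. every cell of level $\lfloor J/2\rfloor$ contains at most $C_1$ design points.

On $\Omega$, each $\mathcal G_r$ is a forest with degrees at most $\log n$, since it is obtained by splitting vertices of $\mathcal G$.

**Lemma 4.** *If $C_1$ is large enough, then $P(\Omega)\to1$ uniformly over Markov chains with uniform marginal and transition density at most $2$.*

**Proof.** Any $\ell$ distinct regressors have joint density at most $2^\ell$. Among $K'$ equal cells, the probability that one contains at least $\ell$ points is therefore at most $K'(2n/K')^\ell$. This proves conditions 2 and 3, because $K\ge n\log n$ and $2^{d\lfloor J/2\rfloor}\asymp n^{\nu/2}$ with $\nu>2$.

Suppose distinct edges $t_1,\dots,t_\ell$ form a path or a cycle. Successive edges share left and right vertices alternately, so there are two possible patterns. Each shared vertex imposes a constraint $[X_v]_{J_0}=[X_w]_{J_0}$. There are $\ell'=\ell-1$ constraints for a path and $\ell'=\ell$ for a cycle.

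Regard the constraints as edges between time indices. A time occurs in at most one left and one right constraint, so these edges form disjoint paths and cycles. A time $v$ can have degree two only if both $v-1$ and $v$ belong to $\{t_1,\dots,t_\ell\}$. If this set contains $i$ pairs of consecutive integers, the constraints thus form at most $i/2$ cycles. Deleting one constraint from each cycle shows that they all hold with probability at most $4^\ell K^{-\ell'+i/2}$.

The number of sequences with $i$ such pairs is at most
$$\ell!\binom{\ell-1}{i}\binom n{\ell-i}\le\ell^{2i}n^{\ell-i}.$$
For $\ell\le\ell_0=\lceil\log n\rceil$, the expected number of paths or cycles of length $\ell$ is therefore at most
$$2(4n)^\ell K^{-\ell'}\sum_{i\ge0}(\ell^2\sqrt K/n)^i\le4(4n)^\ell K^{-\ell'}.$$
A cycle longer than $\ell_0$ contains a path of length $\ell_0$. The probability of any cycle is thus at most $4\sum_{\ell\ge2}(4n/K)^\ell+4K(4n/K)^{\ell_0}$, which tends to zero. □

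For $x\in\Omega$ define
$$\pi_x(d\zeta)=\prod_{t<n}\Theta(\xi(x_t),\eta(x_{t+1}))\,\pi(d\zeta).$$
This is a probability measure, because it is the law produced by the following procedure. Root each tree of $\mathcal G$ and visit its edges outwards from the root. Suppose that the left end of edge $t$ is nearer the root; the other case is symmetric.

- Draw from $\mu$, one at a time, those coordinates of $\xi(x_t)$ that have not yet been drawn.
- Draw $\eta(x_{t+1})$ from $\Theta(\xi(x_t),\cdot)\mu^R$. None of its coordinates has been drawn before, since no earlier edge meets the right end of edge $t$.

At the end, draw all remaining variables from $\mu$.

Let $\pi_x^*$ be the law produced when $\mu$ is replaced by $\mathcal N(0,1)$ and the vector draws by (8). Under $\pi_x^*$, the variables are centred Gaussian with unit variance, and those with different $r$ are independent. By induction on the steps, vertices at distance $\ell$ in $\mathcal G_r$ have covariance $(e_r\theta)^\ell$, and disconnected vertices have covariance zero.

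**Lemma 5.** *Let $\mathbb P$ be the law of $(\zeta,X)$ when $\zeta\sim\pi$ and $X$ is the stationary chain with transition density $q$. The total variation norm of $\mathbb P-\mathbf 1_\Omega(x)\,dx\,\pi_x(d\zeta)$ tends to zero.*

**Proof.** The second measure has density $\mathbf 1_\Omega W$ with respect to $\mathbb P$, where
$$W=\prod_{t<n}(1+W_t),\qquad W_t=(b/q)(X_t,X_{t+1}),\qquad|W_t|\le3/4.$$
Given $\zeta$, the variable $W_t$ has mean $a_0$ and second moment at most $2\|b\|_2^2$. By (9),
$$E|\log W|\le C\big\{nE|a_0|+(nE\|b\|_2^2)^{1/2}+nE\|b\|_2^2\big\}.\tag{11}$$
Orthonormality gives $\sum_{\alpha\ne0}\Theta_\alpha^2\le1$ and
$$E\,a(x,y)a(x',y')=\sum_{\alpha\ne0}\Theta_\alpha^2\prod_{r:\alpha_r>0}\mathbf 1\{[x]_{j_r}=[x']_{j_r},\ [y]_{k_r}=[y']_{k_r}\}.$$
Keep one factor in each product and integrate. This yields $Ea_0^2\le C/N$ and $E\|a_i\|_2^2\le1/K$ for $i=1,2$. Since $n/\sqrt N\to0$ and $n/K\to0$, the bound (11) tends to zero.

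By Lemma 4, $\mathbf 1_\Omega W\to1$ in $\mathbb P$-probability. Its mean is the Lebesgue measure of $\Omega$, which tends to one by Lemma 4 with $q=1$. Hence
$$E|1-\mathbf 1_\Omega W|=2E(1-\mathbf 1_\Omega W)_++E(\mathbf 1_\Omega W)-1\to0.\qquad\square$$

**Lemma 6.** *Let $Y=(m_\pm(x_t))_{t\le n}+u$, where $u\sim\mathcal N(0,\Gamma)$ is independent of $\zeta$ and $\Gamma\ge I/2$. The total variation distance between the laws of $Y$ under $\pi_x$ and $\pi_x^*$ tends to zero, uniformly in $x\in\Omega$, $\Gamma$ and $\delta\le c_0r_n$.*

**Proof.** Let $\Phi_j=(\phi_c(x_t))_{t,c}$, with $c$ running over the cells of level $j$. Bounding row and column sums gives, on $\Omega$,
$$\|\Phi_j\|^2\le C\log n\quad(j\ge J_0),\qquad\|\Phi_j\|^2\le C\quad(j\ge\lfloor J/2\rfloor).\tag{12}$$

We use Lindeberg's replacement method. Only $O(nR)$ draws affect $Y$. Replace them by their Gaussian versions one at a time, starting with the last. When one draw is replaced, condition on all earlier draws and on the fresh normal variables used in later draws. The later draws are affine in its output $(\zeta_r)$, which has at most $R$ coordinates. Thus
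$$Y=y_0+\sum_r\zeta_rw_r+u,$$
with the same fixed vectors $y_0,w_r$ before and after the replacement.

The coefficient of $\zeta_r$ in a variable at distance $\ell$ in $\mathcal G_r$ is either $(e_r\theta)^\ell$ or zero. These coefficients have sum of squares at most $\sum_\ell(\theta^2\log n)^\ell\le2$. By (10) and (12), $|w_r|\le C\varepsilon_n$, where $\varepsilon_n=n^{-s/d}\sqrt{\log n}$.

The density $\varphi$ of $u$ satisfies $\|(z\cdot\nabla)^{M+1}\varphi\|_{L^1}\le C|z|^{M+1}$. The constant does not depend on $n$, as one sees by whitening and rotating. Expand $\varphi(\cdot-y_0-\sum_r\zeta_rw_r)$ to order $M$ in $(\zeta_r)$. By Lemma 3(b) and the choice of $\mu$, the Taylor polynomial has the same mean under both rules. The coordinates $\zeta_r$ have bounded moments under both, so each remainder contributes at most $C(R\varepsilon_n)^{M+1}$ in $L^1$.

The total error is at most $CnR(R\varepsilon_n)^{M+1}$. It tends to zero because $(M+1)s>d$. □

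Let $C_r$ be the cross-covariance matrix of $(\xi_{r,c})_c$ and $(\eta_{r,c})_c$ under $\pi_x^*$, and put
$$D=\theta^{-1}\sum_r\Phi_{j_r}C_r\Phi_{k_r}^\top,\qquad T=(\mathbf 1\{w=v+1\})_{v,w\le n}.$$
The next lemma shows that the regression function imitates a lag-one covariance.

**Lemma 7.** $\displaystyle\int_\Omega\|D-T\|_F^2\,dx\le Cn^3L/N.$

**Proof.** In this proof the $X_t$ are i.i.d. uniform. Split $D=D_1+D_2$, where $D_1$ comes from pairs of adjacent vertices in the graphs $\mathcal G_r$. Write $\phi_j(x,x')=\phi_{[x]_j}(x')$. This equals one when $x'=x$ and vanishes when $|x-x'|_\infty>2^{1-j}$. On $\Omega$,
$$(D_1-T)_{vw}=\sum_{t<n}\chi_{tvw},\qquad\chi_{tvw}=\sum_re_r\phi_{j_r}(X_t,X_v)\phi_{k_r}(X_{t+1},X_w)-\mathbf 1\{v=t,\ w=t+1\}.$$
There are four cases.

(i) If $v=t$ and $w=t+1$, then $\chi_{tvw}=0$ by (7).

(ii) If exactly one of these equalities holds, (7) reduces $\chi_{tvw}$ to $\phi_{J_1}$ evaluated at two independent points. Hence $E\chi_{tvw}^2\le C2^{-dJ_1}=CK/N$. There are at most $2n^2$ such triples.

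(iii) If $v=t+1$ and $w=t$, then $E\chi_{tvw}^2\le CL^2/\sqrt N$, because $j_r\vee k_r\ge\lfloor J/2\rfloor$. There are fewer than $n$ such triples.

(iv) Otherwise, $\{t,v\}$ and $\{t+1,w\}$ are two-element sets with at most one common index. Conditioning on the common variable, if there is one, gives
$$E\chi_{tvw}^2\le C\sum_{r,r'}2^{-d(j_r\vee j_{r'})-d(k_r\vee k_{r'})}\le\frac CN\sum_{r,r'}2^{-d|j_r-j_{r'}|}\le\frac{CL}N.$$

Fix $v,w$. For at most four values of $t$, the set $\{t,t+1\}$ meets $\{v,w\}$. Given $X_v,X_w$, the remaining terms are 1-dependent, with means bounded in absolute value by $CL/N$. Thus
$$E\Big(\sum_t\chi_{tvw}\Big)^2\le C\sum_tE\chi_{tvw}^2+C(nL/N)^2.$$
Summing over $v,w$ and using (3) with $2<\nu<3$, we obtain
$$E\mathbf 1_\Omega\|D_1-T\|_F^2\le C\Big(\frac{n^2K}N+\frac{nL^2}{\sqrt N}+\frac{n^3L}N+\frac{n^4L^2}{N^2}\Big)\le\frac{Cn^3L}N.$$

Now let $C_r'$ be the part of $C_r$ at distances $3,5,\dots$, and let $N_r$ count the paths of length three in $\mathcal G_r$. Such a path, with middle edge $t$, requires $[X_v]_{j_r}=[X_t]_{j_r}$ and $[X_w]_{k_r}=[X_{t+1}]_{k_r}$ for some $v\ne t$ and $w\ne t+1$. As in (iii) and (iv),
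$$EN_r\le C(n/\sqrt N+n^3/N)\le Cn^3/N.$$
Read from its left end, every longer odd path starts with a path of length three. On $\Omega$ it has at most $\log n$ continuations at each further step. Therefore
$$\|C_r'\|_F^2\le N_r\theta^6\sum_{\ell\ge0}(\theta^2\log n)^\ell\le2N_r\theta^6.$$
By (12), $\|\Phi_{j_r}\|^2\|\Phi_{k_r}\|^2\le C\log n$. Since $R\theta^2\le1$,
$$E\mathbf 1_\Omega\|D_2\|_F^2\le CR^2\theta^4(\log n)\,n^3/N\le Cn^3L/N.\qquad\square$$

### Proofs of the main results

**Proof of Theorem 2.** Let $\Gamma_\pm\ge I/2$. Denote by $\bar P_\pm$ the law of the data when $(\zeta,X)\sim\mathbb P$, the regression function is $m_\pm$, and $u\sim\mathcal N(0,\Gamma_\pm)$.

By Lemmas 5 and 6, at a cost of $o(1)$ in total variation we may take the design from Lebesgue measure on $\Omega$ and $\zeta$ from $\pi_x^*$. Given the design, $Y$ is then centred Gaussian. By (10), its covariance matrix is
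$$\Gamma_\pm+V\pm\tfrac\delta2(D+D^\top),$$
where $V$ does not depend on the sign. Both matrices are at least $I/2$, since each is $\Gamma_\pm$ plus a covariance matrix. From (5), Lemma 7, Cauchy–Schwarz and (3),
$$\operatorname{TV}(\bar P_+,\bar P_-)\le C\delta/r_n+\|\Gamma_--\Gamma_+-\delta(T+T^\top)\|_F+o(1).\tag{13}$$
Choose $\Gamma_+=I$ and $\Gamma_-=I+\delta(T+T^\top)$. Then $\bar P_+$ and $\bar P_-$ are mixtures over $\mathcal M_n(0)$ and $\mathcal M_n(\delta)$. The two error probabilities of any test under these mixtures sum to at least $1-\operatorname{TV}(\bar P_+,\bar P_-)$. □

**Proof of Theorem 1.** For the lower bound we may assume $\kappa_0\le1/2$. For $0\le\delta\le1/4$, the errors in $\mathcal M_n(\delta)$ are moving averages of order one satisfying (H.4). Together with (9), this gives $\mathcal M_n(\delta)\subset\mathcal P_n$.

If $4s+2\tau d<d$, apply Theorem 2 to the test $\mathbf 1\{\hat\gamma>\delta/2\}$, with $\delta=cr_n$ and $c$ small. Under some model, $\hat\gamma$ errs by at least $\delta/2$ with probability at least $1/3$. In the other case, take $m=0$, an i.i.d. uniform design and $\delta=cn^{-1/2}$, and use (5) in place of Theorem 2.

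For the upper bound, write
$$S_n-\gamma(1)S_n^0=\{S_n-E(S_n\mid X)\}+U(F_m)+\sum\omega_{vtw}\{\gamma(w-v)-\gamma(w-t)-\gamma(t+1-v)\}.$$
The last term has mean absolute value at most $C/n$, because $E|\omega_{vtw}|\le Cp^{-3}$ and $\sum_k|\gamma(k)|\le C$. Lemmas 1 and 2 give $E|U(F_m)|\le Cr_n$.

For the first term, write $S_n=Y^\top AY$. Here $A$ is symmetric, depends only on the design, and satisfies $\sum_j|A_{ij}|\le C\bar\omega_i$. Its rows with $X_i\notin Q$ vanish. The linear map from $\epsilon$ to $u$ has norm at most $B$. A quadratic form in centred i.i.d. variables has variance at most $CE\epsilon_0^4$ times its squared Frobenius norm. With $\mathbf m=(m(X_i))_i$, it follows that
$$\operatorname{Var}(S_n\mid X)\le C(\|A\|_F^2+|A\mathbf m|^2)\le C\sum_i\bar\omega_i^2.$$
Lemma 1 now gives $E|S_n-\gamma(1)S_n^0|\le Cr_n$.

Finally, (4) implies $P_jf\ge1/(2B)$ on $Q$ for $j\ge J_0$. Hence
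$$ES_n^0=\frac1L\sum_j\int_{Q^2}g\,(P_jf\otimes P_{J-j}f)\ge\frac1{4B^3}.$$
By Lemma 1 and Chebyshev's inequality, $P\{S_n^0<1/(8B^3)\}\le Cr_n^2$. The risk of $\gamma_n$ is therefore at most $Cr_n$. □

**Proof of Corollary 1.** For (a) we adapt the close-pairs estimator of Robins et al. (2008). Choose $2^{dj}\asymp n^{2d/(4s+d)}$ and put
$$\tilde\gamma_n=\frac{\sum P_j(X_t,X_v)(Y_t-Y_v)^2}{2\sum P_j(X_t,X_v)},$$
where the sums run over $I_1\times I_2$ and the ratio is zero if its denominator vanishes.

Repeat the preceding proof with two blocks and envelope $\bar P_j$. Now $\sigma_{\{1\}},\sigma_{\{2\}}\le C$ and $\sigma^2_{\{1,2\}}\le C2^{dj}$, so the variance bounds become $C(n^{-1}+2^{dj}n^{-2})$. The bias term is
$$\tfrac12\iint P_j(x,z)\{m(x)-m(z)\}^2f(x)f(z)\,dx\,dz=\|(I-P_j)(mf)\|_2^2-\langle(I-P_j)(m^2f),(I-P_j)f\rangle.$$
By (4) it is $O(2^{-2sj})$, which gives the stated risk. Also, $4s/(4s+d)>3s/(2s+d)$ exactly when $s<d/4$.

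For (b), the models used in the lower bound all have $\gamma(0)=1$. For the upper bound, on $\{\tilde\gamma_n\ge1/(2B)\}$ the error of $\gamma_n/\tilde\gamma_n$ is at most $2B\{|\gamma_n-\gamma(1)|+|\tilde\gamma_n-\gamma(0)|\}$. By (a), the complementary event has probability $O(r_n)$. □

## 4 Examples

In both examples $\tau=0$.

The first example uses the smoothness assumed by DGL. Replace the norm bound in (H.2) by the requirement that all derivatives of order at most two be continuous and bounded by $B$. The upper bounds above apply with $s=2$. For $d\le8$, both $\gamma(0)$ and $\gamma(1)$ are then root-$n$ estimable. For suitable $B$ and $\kappa_0$, this covers the Gaussian AR(1) regressor in DGL's simulations.

For $d\ge9$, the derivatives of order at most two of (10) are bounded by $CA_nL$. We may therefore take $A_n\asymp1/L$, that is, $\delta\asymp r_n/L^2$. The minimax risk for $\gamma(1)$ lies between
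$$c\,n^{-6/(d+4)}(\log n)^{-5/2}\qquad\text{and}\qquad C\,n^{-6/(d+4)}(\log n)^{-1/2}.$$
For this smaller class we thus obtain the exact exponent, but not the exact power of the logarithm.

The second example concerns the autoregressive errors that DGL use in their simulations and data analysis. Suppose the errors are known to be a Gaussian AR(1) process with unit variance. In (13), let $\Gamma_+$ and $\Gamma_-$ correspond to the coefficients $-\delta/2$ and $\delta/2$. Their entries agree at even lags, so
$$\|\Gamma_--\Gamma_+-\delta(T+T^\top)\|_F\le C\sqrt n\,\delta^3.$$
For $\delta=cr_n$ this tends to zero when $d/16\le s<d/4$. In that range, (13) and Corollary 1(b) show that the minimax rate for the autoregressive coefficient under (H.1)–(H.4) is again $n^{-3s/(2s+d)}(\log n)^{-1/2}$. Knowing the error law up to this single parameter does not improve the rate.

## References

Aronow, P.M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

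Brudnyi, Yu.A. (1970). A multidimensional analog of a theorem of Whitney. *Math. USSR Sbornik* 11, 157-170.

De Gooijer, J.G., Gannoun, A. and Larramendy, I. Nonparametric regression with serially correlated errors. University of Amsterdam and Université Montpellier II.

Hall, P. and Van Keilegom, I. (2003). Using difference-based methods for inference in nonparametric regression with time series errors. *J. R. Statist. Soc.* B 65, 443-456.

McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for optimally estimating a doubly robust functional. arXiv:2212.14857.

Newey, W.K. and Robins, J.M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335-421.

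Salem, R. and Zygmund, A. (1947). On a theorem of Banach. *Proc. Nat. Acad. Sci. USA* 33, 293-295.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* 48, 3589-3618.

Smolyak, S.A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Math. Dokl.* 4, 240-243.

Triebel, H. (1983). *Theory of Function Spaces*, Basel: Birkhäuser.

Truong, Y.K. and Stone, C.J. (1994). Semiparametric time series regression. *J. Time Ser. Anal.* 15, 405-428.

Wang, L., Brown, L.D., Cai, T.T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646-664.

Xiao, Z., Linton, O.B., Carroll, R.J. and Mammen, E. (2003). More efficient local polynomial estimation in nonparametric regression with autocorrelated errors. *J. Amer. Statist. Assoc.* 98, 980-992.
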